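# A Short Proof that Decidable Query Entailment Does Not Make Chase Termination Decidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Chase termination and bounded treewidth (*bts*) are two standard reasons for conjunctive query entailment to be decidable under existential rules. Neither property can be tested in general. Larroque and Manière recently showed that this remains so inside a recognizable class of rule sets whose query entailment problem is decidable. We give a shorter proof of their theorem, covering the oblivious, semi-oblivious, restricted and core chases as well as *bts*. Our rules run a two-counter machine directly, and an atom about a term is never derived from terms lying deeper in the chase. This invariant replaces the case analyses of the original decidability proof. Beyond standard facts about the chase and treewidth, we use only the undecidability of the halting problem for two-counter machines.

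## 1 Introduction

Existential rules express knowledge that completes a database, possibly by asserting that unnamed elements exist. Whether a database and a set of such rules entail a Boolean conjunctive query (BCQ) is undecidable [Beeri and Vardi, 1981]. Decidability is recovered if the *chase*, which applies the rules in order to build a universal model, terminates on every database. It is also recovered for *bounded treewidth sets* (*bts*), whose universal models may be infinite but can be chosen tree-like [Baget et al., 2011; Calì et al., 2013].

These conditions define *abstract* classes of rule sets, whose membership is undecidable. A class with decidable membership is *concrete*. Within several concrete classes, termination can be decided. Examples are the oblivious and semi-oblivious chases for guarded rules [Calautti et al., 2015] and the restricted chase for single-head guarded or sticky rules [Gogacz et al., 2020]. These classes also have decidable BCQ entailment, and one might suspect that this is the underlying reason. Larroque and Manière [2026] proved that no such general principle holds.

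**Theorem 1** (Larroque and Manière). *Some concrete class $\mathcal C$ of rule sets has all of the following properties.*

1. *For each of the oblivious, semi-oblivious, restricted and core chases, it is undecidable whether that chase terminates on all instances for a given $\mathcal R\in\mathcal C$.*
2. *It is undecidable whether a given $\mathcal R\in\mathcal C$ is bts.*
3. *Given $\mathcal R\in\mathcal C$, an instance $\mathcal I$ and a BCQ $q$, it is decidable whether $\langle\mathcal R,\mathcal I\rangle\models q$.*

We give a simpler proof of this theorem. Section 3 defines the class and establishes its invariant, Section 4 proves Points 1 and 2, and Section 5 proves Point 3.

The outline comes from earlier work. Gogacz and Marcinkowski [2014] introduced a chain in which every element runs its own copy of a machine, and extends the chain if this run reaches the far end. Larroque and Manière added a loop-free edge predicate and an end marker to handle the core chase. They also introduced *flooding*, which hides finished computations from queries, and decided entailment by shifting query matches along the chains into a bounded part of the chase. We use all of these ideas.

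Two changes shorten the proof. First, a counter is simply a position on the chain, as is common in Datalog simulations. This removes the prime-power encoding of configurations, together with the rules and lemmas for remainders and multiplication. Second, each element computes and floods only over the terms that it can reach. The original flooding rule also links old terms to new ones. Controlling its effects takes two inductions with nine cases each, and a further lemma on the stage at which each term appears. Here one syntactic observation about the rules does that work (Lemma 4). Our termination argument also applies directly to every instance, with no reduction to the critical instance.

## 2 Preliminaries

**First-order logic.** A *term* is a constant or a variable. *Instances* and *BCQs* are finite sets of atoms, read as existentially closed conjunctions. Both may contain constants and arbitrary predicates. The set of terms of an atom set $\mathcal A$ is $\mathsf{adom}(\mathcal A)$. A *homomorphism* from $\mathcal A$ to $\mathcal B$ is a map $h$ on terms that fixes constants and satisfies $h(\mathcal A)\subseteq\mathcal B$.

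A *rule* is a constant-free formula $B\to\exists\bar z\,H$, whose *body* $B$ and *head* $H$ are non-empty conjunctions of atoms and whose other variables are universally quantified and occur in $B$. A *knowledge base* (KB) $\mathcal K=\langle\mathcal R,\mathcal I\rangle$ consists of a finite rule set and an instance. Models are viewed as possibly infinite atom sets. A model of $\mathcal K$ is *universal* if it has a homomorphism to every model of $\mathcal K$. For any universal model $\mathcal U$, we have $\mathcal K\models q$ iff $q$ has a homomorphism to $\mathcal U$.

**The chase.** A *trigger* on $\mathcal A$ is a rule $B\to\exists\bar z\,H$ together with a homomorphism $\pi$ from $B$ to $\mathcal A$. Its *support* is $\pi(B)$. Its *output* is $\pi(H)$, with each $z\in\bar z$ replaced by a *null*, that is, a new variable specific to $z$ and to the trigger. A *derivation* from $\mathcal K$ starts with $\mathcal I$ and adds outputs of triggers one at a time, each step contributing at least one new atom.

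The *oblivious* chase allows every such step. The *semi-oblivious* chase omits a trigger if the same rule was already applied with the same values for the variables shared by body and head. The *restricted* chase omits it if $\pi$ already extends to a homomorphism from the head. A derivation is *fair* if no trigger stays applicable forever. The *core* chase interleaves rule applications with core computations, and we need only its characterization below.

Let $\mathsf{Ch}(\mathcal K)$ be the least atom set that contains $\mathcal I$ and the output of every trigger on it. Every derivation stays inside $\mathsf{Ch}(\mathcal K)$, and every fair oblivious derivation produces all of it. The following facts are standard [Fagin et al., 2005; Deutsch et al., 2008; Marnette, 2009; Calì et al., 2013].

**Proposition 2.** *Every fair oblivious, semi-oblivious or restricted derivation from $\mathcal K$ produces a universal model of $\mathcal K$. The core chase terminates on $\mathcal K$ iff $\mathcal K$ has a finite universal model.*

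Thus, if $\mathsf{Ch}(\mathcal K)$ is finite, all four variants terminate on $\mathcal K$, whatever the order of rule applications. If $\mathcal K$ has no finite universal model, no fair run of any variant terminates. Our reduction uses only these two situations, so it does not matter whether termination is required of all fair runs or of some fair run.

***bts*.** The treewidth of an atom set is that of the graph joining distinct terms that occur together in an atom. It is finite for finite atom sets, and infinite if this graph contains an infinite clique. A rule set $\mathcal R$ is *bts* if every KB $\langle\mathcal R,\mathcal I\rangle$ has a universal model of finite treewidth. Some authors require this of the universal model built by the chase. Our proof covers both definitions.

### 2.1 Two-counter Machines

A *machine* $\mathcal M$ has states $1,\dots,m$ and two counters ranging over $\mathbb N$. Each state carries one of the following instructions, where $k\in\{1,2\}$ and $s',s''$ are states:

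- $\mathsf{inc}(k,s')$: increment counter $k$ and go to $s'$;
- $\mathsf{test}(k,s',s'')$: if counter $k$ is zero, go to $s'$, and otherwise decrement it and go to $s''$;
- $\mathsf{halt}$.

A *configuration* is a triple $c=(s,v_1,v_2)$ consisting of a state and two counter values. Its successor $\mathsf{next}(c)$ is defined unless $s$ carries $\mathsf{halt}$. The *run* of $\mathcal M$ starts from $c_0=(1,0,0)$, and it is undecidable whether it halts [Minsky, 1967]. We call $\mathcal M$ *bounded* if only finitely many counter values occur in its run.

**Proposition 3.** *It is undecidable whether a machine is bounded.*

*Proof.* A test for boundedness would decide halting. An unbounded machine does not halt, and a bounded one can be simulated until it either halts or repeats a configuration. ∎

## 3 The Rule Set

Given $\mathcal M$, we use unary predicates $\mathtt{Done}$ and $\mathtt{End}$, binary predicates $\mathtt S$ and $\mathtt{Reach}$, and a ternary predicate $\mathtt C_s$ for each state $s$. To treat both counters at once, we write $\mathtt C^1_s(x,y,z)$ for $\mathtt C_s(x,y,z)$ and $\mathtt C^2_s(x,y,z)$ for $\mathtt C_s(x,z,y)$.

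The set $\mathcal R_{\mathcal M}$ contains the following rules, for all states $s$ and all $k\in\{1,2\}$:

$$
\begin{aligned}
\mathtt{Done}(y)&\to\exists x\ \mathtt S(x,y),\ \mathtt{Reach}(x,x),\ \mathtt C_1(x,x,x) &&(R_\exists)\\
\mathtt{Reach}(x,y),\ \mathtt S(y,z)&\to\mathtt{Reach}(x,z) &&(R_{\mathsf{reach}})\\
\mathtt C^k_s(x,y,z),\ \mathtt{End}(y)&\to\mathtt{Done}(x) &&(R_{\mathsf{end}})\\
\mathtt{Done}(x),\ \mathtt{Reach}(x,y),\ \mathtt{Reach}(x,z)&\to\mathtt C_s(x,y,z) &&(R_{\mathsf{flood}})
\end{aligned}
$$

Its remaining rules are the *machine rules*. A state $s$ carrying $\mathsf{inc}(k,s')$ contributes the first one below, and a state $s$ carrying $\mathsf{test}(k,s',s'')$ contributes the other two:

$$
\begin{aligned}
\mathtt C^k_s(x,y,z),\ \mathtt S(y,y')&\to\mathtt C^k_{s'}(x,y',z) &&(R_{\mathsf{inc}})\\
\mathtt C^k_s(x,x,z)&\to\mathtt C^k_{s'}(x,x,z) &&(R_{\mathsf{zero}})\\
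\mathtt C^k_s(x,y,z),\ \mathtt S(y',y),\ \mathtt{Reach}(x,y')&\to\mathtt C^k_{s''}(x,y',z) &&(R_{\mathsf{dec}})
\end{aligned}
$$

Let $\mathcal C$ be the class of all sets $\mathcal R_{\mathcal M}$. It is concrete: given a rule set with $m$ ternary predicates, compare it with $\mathcal R_{\mathcal M}$ for the finitely many machines $\mathcal M$ with $m$ states.

Informally, $R_\exists$ puts a new element $x$ at the front of an $\mathtt S$-chain and starts a run of $\mathcal M$ for it. In this run, the element $v$ steps after $x$ stands for the number $v$. If a counter reaches an element marked $\mathtt{End}$, then $x$ is done. The chain then grows again, and $R_{\mathsf{flood}}$ hides the run of $x$ by adding every configuration that $x$ can represent.

We now describe the chase of an arbitrary instance $\mathcal I$. Write $\mathsf{Ch}$ for $\mathsf{Ch}(\langle\mathcal R_{\mathcal M},\mathcal I\rangle)$, and fix a fair oblivious derivation $\mathcal D$ producing it. Only $R_\exists$ creates nulls or $\mathtt S$-atoms, it has one trigger for each $\mathtt{Done}$-atom, and no rule creates $\mathtt{End}$-atoms. This gives three facts, which we use throughout.

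- Every term of $\mathsf{Ch}$ has a unique name $a_i$ with $a\in\mathsf{adom}(\mathcal I)$ and $i\geq0$. Here $a_0=a$, and $a_{i+1}$ is the null created from $\mathtt{Done}(a_i)$. It exists iff $\mathtt{Done}(a_i)\in\mathsf{Ch}$.
- The $\mathtt S$-atoms of $\mathsf{Ch}$ are those of $\mathcal I$, together with $\mathtt S(a_{i+1},a_i)$ for every null $a_{i+1}$.
- No $\mathtt{End}$-atom contains a null.

We call $i$ the *depth* of $a_i$. The *owner* of an atom is its first argument. The *scope* of a term is defined by

$$
\mathsf{sc}(a_0)=\mathsf{adom}(\mathcal I),\qquad \mathsf{sc}(a_i)=\{a_i,\dots,a_1\}\cup P_a\quad(i\geq1),
$$

where $P_a$ consists of $a$ and all terms reachable from $a$ by a directed $\mathtt S$-path in $\mathcal I$. The scope of a null is therefore the set of terms reachable from it by a possibly empty $\mathtt S$-path. For every term $u$, the set $\mathsf{sc}(u)$ contains $u$, is closed under $\mathtt S$-successors, and has no term deeper than $u$.

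**Lemma 4.** *Let $u$ be a term of $\mathsf{Ch}$.*

*(i) Every atom of $\mathsf{Ch}$ owned by $u$ has all its terms in $\mathsf{sc}(u)$. So does the support of every trigger of $\mathcal D$ that outputs such an atom.*

*(ii) If $u$ is a null, then $\mathtt{Reach}(u,w)\in\mathsf{Ch}$ iff $w\in\mathsf{sc}(u)$.*

*Proof.* We prove (i) by induction along $\mathcal D$. It holds for the atoms of $\mathcal I$. In every rule, all head atoms are owned by $x$, so consider a step in which $x$ takes the value $u$. If the rule is $R_\exists$, the only terms involved are $u$ and its $\mathtt S$-successor. In every other rule, each variable either occurs in a body atom owned by $x$, or is an $\mathtt S$-successor, in the body, of a variable that does. Variables of the first kind are mapped into $\mathsf{sc}(u)$ by the induction hypothesis. So are those of the second kind, since $\mathsf{sc}(u)$ is closed under $\mathtt S$-successors.

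In (ii), the forward direction follows from (i). Conversely, $R_\exists$ gives $\mathtt{Reach}(u,u)$, and $R_{\mathsf{reach}}$ extends it along every $\mathtt S$-path from $u$. ∎

## 4 Undecidability of Chase Termination and *bts*-Recognition

We show that each property in Points 1 and 2 of Theorem 1 holds of $\mathcal R_{\mathcal M}$ exactly when $\mathcal M$ is bounded. Both directions rely on the correctness of a single simulation step. For a null $a_n$ and a configuration $c=(s,v_1,v_2)$ with $v_1,v_2\le n$, let

$$
\mathsf{enc}(a_n,c)=\mathtt C_s(a_n,\ a_{n-v_1},\ a_{n-v_2}).
$$

The $\mathtt C$-atom that $R_\exists$ creates together with $a_n$ is $\mathsf{enc}(a_n,c_0)$.

**Lemma 5.** *Suppose that both counters of $c$ are smaller than $n$ and that $\mathsf{enc}(a_n,c)\in\mathsf{Ch}$. In one step, the machine rules derive from this atom in $\mathsf{Ch}$ exactly the atom $\mathsf{enc}(a_n,\mathsf{next}(c))$, or nothing if $\mathsf{next}(c)$ is undefined.*

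*Proof.* A halting state contributes no machine rule. Otherwise, let $v$ be the value of the counter named in the instruction. Since $v<n$, the term $a_{n-v}$ is a null. Its only $\mathtt S$-successor is $a_{n-(v+1)}$, which settles increments.

For a test, $R_{\mathsf{zero}}$ applies iff $a_{n-v}=a_n$, that is, iff $v=0$. By Lemma 4(ii), $R_{\mathsf{dec}}$ moves the counter to an $\mathtt S$-predecessor of $a_{n-v}$ lying in $\mathsf{sc}(a_n)$. There is none if $v=0$, and $a_{n-(v-1)}$ is the only one if $v>0$. ∎

### 4.1 Non-Termination of the Chase

Let $\mathcal K_0=\langle\mathcal R_{\mathcal M},\{\mathtt{Done}(a),\mathtt{End}(a)\}\rangle$, where $a$ is a constant.

**Theorem 6.** *If $\mathcal M$ is unbounded, then $\mathsf{Ch}(\mathcal K_0)$ contains $a_n$ for every $n$, and has an injective homomorphism to every universal model of $\mathcal K_0$. In particular, $\mathcal K_0$ has no finite universal model.*

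*Proof.* The null $a_1$ exists because $\mathtt{Done}(a_0)$ holds. Suppose that $a_n$ exists, with $n\geq1$. Counters start at zero and change by at most one per step. Hence the run has a first configuration $c$ in which a counter equals $n$, and all earlier counter values are smaller than $n$. Repeated use of Lemma 5 gives $\mathsf{enc}(a_n,c)\in\mathsf{Ch}(\mathcal K_0)$. The second or third argument of this atom is $a_0$, so $R_{\mathsf{end}}$ yields $\mathtt{Done}(a_n)$, and $a_{n+1}$ exists.

Let $\mathcal U$ be a universal model. There are homomorphisms $h:\mathsf{Ch}(\mathcal K_0)\to\mathcal U$ and $g:\mathcal U\to\mathsf{Ch}(\mathcal K_0)$. If $h(a_i)=h(a_j)$ with $i>j$, then $g\circ h$ maps the $\mathtt S$-path from $a_i$ to $a_j$ to a non-empty closed directed walk. This is impossible, because every $\mathtt S$-edge of $\mathsf{Ch}(\mathcal K_0)$ decreases the depth. So $h$ is injective. ∎

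### 4.2 Termination of the Chase

**Theorem 7.** *If $\mathcal M$ is bounded, then $\mathsf{Ch}(\langle\mathcal R_{\mathcal M},\mathcal I\rangle)$ is finite for every instance $\mathcal I$.*

*Proof.* Let $n$ exceed all counter values in the run. Suppose that $\mathcal D$ produces $\mathtt{Done}(a_n)$ for some $a\in\mathsf{adom}(\mathcal I)$, and consider the first step that produces this atom.

Before that step, $R_{\mathsf{flood}}$ cannot be applied with $x\mapsto a_n$. Each $\mathtt C$-atom owned by $a_n$ at that point is therefore $\mathsf{enc}(a_n,c_0)$, or was derived by a machine rule from an earlier $\mathtt C$-atom owned by $a_n$. By Lemma 5 and induction, each is of the form $\mathsf{enc}(a_n,c)$ with $c$ in the run. By the choice of $n$, these atoms contain only nulls, and nulls do not satisfy $\mathtt{End}$. So the step cannot use $R_{\mathsf{end}}$, the only rule producing $\mathtt{Done}$-atoms. This is a contradiction.

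Hence no term has depth greater than $n$, and the chase is finite. ∎

By Theorems 6 and 7 and Proposition 2, each of the four variants terminates for $\mathcal R_{\mathcal M}$ on all instances iff $\mathcal M$ is bounded. Proposition 3 now gives Point 1.

### 4.3 Treewidth

**Theorem 8.** *The machine $\mathcal M$ is bounded iff $\mathcal R_{\mathcal M}$ is bts.*

*Proof.* If $\mathcal M$ is bounded, then by Theorem 7 the chase builds a finite universal model from every instance. If $\mathcal M$ is unbounded, then $\mathsf{Ch}(\mathcal K_0)$ contains all the terms $a_i$ by Theorem 6, and contains $\mathtt{Reach}(a_i,a_j)$ for all $i>j$ by Lemma 4(ii). The injective homomorphisms of Theorem 6 carry this infinite clique into every universal model of $\mathcal K_0$. None of these models has finite treewidth. ∎

Together with Proposition 3, this proves Point 2.

## 5 Decidability of BCQ Entailment

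For Point 3, let $\mathcal M$ and $\mathcal I$ be arbitrary, and let $q$ be a BCQ with $n$ variables. The algorithm runs the oblivious chase but refuses to create any null of depth greater than $n$. At most $(n+1)\,|\mathsf{adom}(\mathcal I)|$ terms appear, so it stops with a finite set $\mathcal J\subseteq\mathsf{Ch}$. It then evaluates $q$ on $\mathcal J$. The next lemma states that the answer is correct.

**Lemma 9.** *There is a homomorphism from $q$ to $\mathcal J$ iff $\langle\mathcal R_{\mathcal M},\mathcal I\rangle\models q$.*

Its proof uses the fact that a gap in a chain can be closed.

**Lemma 10.** *Let $a_k$ be a null. Let $\sigma$ map $a_j$ to $a_{j-1}$ for every $j>k$, and fix all other terms. If an atom $\alpha\in\mathsf{Ch}$ does not contain $a_k$, then $\sigma(\alpha)\in\mathsf{Ch}$.*

*Proof.* We may assume that $\sigma$ moves a term of $\alpha$. By Lemma 4(i), this term lies in the scope of the owner of $\alpha$, so the owner is $a_j$ for some $j>k$.

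If $\alpha$ is an $\mathtt S$-atom, it is $\mathtt S(a_j,a_{j-1})$, and $j-1>k$ because $\alpha$ avoids $a_k$. Then $\sigma(\alpha)=\mathtt S(a_{j-1},a_{j-2})\in\mathsf{Ch}$.

Otherwise, as $\alpha$ contains a null, its predicate is $\mathtt{Done}$, $\mathtt{Reach}$ or some $\mathtt C_s$. The owner of $\sigma(\alpha)$ is $a_{j-1}$, which is a null because $j-1\geq k\geq 1$. All terms of $\sigma(\alpha)$ lie in $\mathsf{sc}(a_{j-1})$, since $\sigma$ maps $\mathsf{sc}(a_j)$ into $\mathsf{sc}(a_{j-1})$. But $\mathsf{Ch}$ contains *every* atom over these predicates with owner $a_{j-1}$ and terms in $\mathsf{sc}(a_{j-1})$. It contains $\mathtt{Done}(a_{j-1})$ because $a_j$ exists, the $\mathtt{Reach}$-atoms by Lemma 4(ii), and hence the $\mathtt C$-atoms by $R_{\mathsf{flood}}$. ∎

*Proof of Lemma 9.* The forward direction holds because $\mathcal J\subseteq\mathsf{Ch}$ and $\mathsf{Ch}$ is a universal model.

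For the converse, we first show by induction along $\mathcal D$ that $\mathcal J$ contains every atom of $\mathsf{Ch}$ whose terms all have depth at most $n$. The atoms of $\mathcal I$ are in $\mathcal J$. For any other such atom, consider the trigger of $\mathcal D$ that first produces it. By Lemma 4(i), the terms in the support and output of this trigger lie in the scope of the atom's owner, so they have depth at most $n$. The support is thus in $\mathcal J$ by the induction hypothesis, and the algorithm does not refuse the trigger. Its output is therefore in $\mathcal J$.

Now suppose that $q$ is entailed. Choose a homomorphism $h:q\to\mathsf{Ch}$ that minimizes the sum of the depths of $h(v)$ over the variables $v$ of $q$. Assume that $h(v)=a_j$ with $j>n$ for some $v$. The other $n-1$ variables cannot cover the $j-1\geq n$ nulls $a_1,\dots,a_{j-1}$, so one of these nulls, say $a_k$, does not occur in $h(q)$. The corresponding map $\sigma$ of Lemma 10 fixes constants, so $\sigma\circ h$ is a homomorphism from $q$ to $\mathsf{Ch}$. Its sum of depths is smaller, a contradiction. Hence all terms of $h(q)$ have depth at most $n$, and $h(q)\subseteq\mathcal J$. ∎

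This establishes Point 3 and completes the proof of Theorem 1.

## 6 Conclusion

We have reproved the theorem of Larroque and Manière with rule sets in which each element computes and floods only within its own scope. The algorithm of Section 5 also gives a complexity bound. Every rule has at most four variables, so $\mathcal J$ can be computed in time polynomial in the sizes of $\mathcal R_{\mathcal M}$, $\mathcal I$ and $q$. BCQ entailment for $\mathcal C$ is therefore in NP in combined complexity, as is BCQ evaluation without rules. Even this bound does not make chase termination or *bts* membership decidable.
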